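\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\tB}{\widetilde{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{\bf A Short Duality Proof for Utility Maximization\\ under Multivariate Affine Volterra Models}
\author{Claude}
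\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Gnabeyeu's solution of Merton's problem in the multivariate fake stationary Volterra--Heston model. As in the original theorems, we assume that the associated Riccati--Volterra equation has a continuous solution up to the horizon and that an exponential moment is finite. One application of the stochastic Fubini theorem shows that the marginal utility of the candidate terminal wealth is proportional to the density of an explicit local martingale measure. Optimality then follows from concavity. A single argument covers power utility with exponent in $(0,1)$ and exponential utility, and gives the optimal strategy, its admissibility, the moment bounds and the value. It needs no backward equation, forward variance, resolvent or transform formula.
\end{abstract}

\section{Introduction}

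Rough volatility models, motivated by the observations of \citet{GJR}, replace the Markovian variance of the Heston model by the solution of a stochastic Volterra equation \citep{ER,ALP}. The fake stationary models of \citet{GPR} add a deterministic time-dependent factor to the diffusion coefficient, chosen so that the first two moments of the variance process stay constant.

\medskip\noindent
For the classical Heston model, Merton's problem was solved by \citet{Kraft}. In the Volterra setting, \citet{HW} treat one asset. They build an auxiliary process from the forward variance under a changed measure, study it with resolvents and the affine transform formula, and apply the martingale optimality principle of \citet{HIM}. \citet{AD} treat several assets and power utility. For unequal correlations they use the calculus of resolvents and compare with bounded portfolio proportions.

\medskip\noindent
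\citet[Theorems 3.7 and 3.12]{Gna} solves the power and exponential problems in the multivariate fake stationary model. Both proofs start from a Riccati backward stochastic differential equation (BSDE), solved in terms of the adjusted forward process. The power case then uses a resolvent of the first kind and a change of measure for each competing strategy. The exponential case uses a supermartingale argument, for which the BSDE solution must first be shown to be bounded. \citet{DG} extend the BSDE method to volatility with jumps.

\medskip\noindent
{\bf Main contributions.} We reprove these two theorems in full. The formulas are those of \citet{Gna}; our contribution is the proof, which is simpler in three respects.
\begin{itemize}
\item[(i)] No value process is constructed. The Volterra equation is used once, to obtain an identity between random variables at the terminal time.
\item[(ii)] Both utilities are handled by the same computation, the same moment estimate and the same tangent inequality. In particular, exponential utility requires no a priori bound on a value process.
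\item[(iii)] Beyond It\^o calculus, we use only the stochastic Fubini theorem, the theorems of Novikov and Girsanov, and the maximal inequality for nonnegative supermartingales.
\end{itemize}

\noindent
The ingredients have a history. Verifying optimality through the marginal utility of terminal wealth is the classical martingale method \citep{KLSX}, which \citet{KMK} applied to Markovian affine models. \citet{AGHH} use duality, together with a BSDE, for an infinite-horizon consumption problem in Volterra Heston models. Our identity \eqref{eq:key} is a multi-asset instance of the representation equation by which \citet{Hobson} identifies $q$-optimal measures. It is also what the BSDE of \citet{Gna} gives when its logarithm is integrated over $[0,T]$. Combining stochastic Fubini with a Riccati--Volterra equation is standard in the derivation of transform formulas; see \citet{ALP} and, for a direct version, \citet{Neuman}. The point of this paper is that, put together, these ideas make the dynamic constructions above unnecessary.

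\medskip\noindent
{\bf Organization of the Work.} Section~\ref{sec:model} describes the model, Section~\ref{sec:merton} states the theorems, including the elementary logarithmic case, and Section~\ref{sec:proofs} proves them. Appendix~\ref{app}, on which nothing else depends, shows that the exponential moment condition is needed only for admissibility and the moment bounds.

\medskip\noindent
{\bf Notations.} We fix $T>0$, $d\ge1$ and a filtered probability space $(\Omega,\cF,\F,\P)$ satisfying the usual conditions. It carries a $2d$-dimensional $\F$-Brownian motion $(B,B^\perp)$, which need not generate $\F$. The Euclidean norm is $|\cdot|$. For a continuous semimartingale $M$ with $M_0=0$, we write $\cE(M)=\exp(M-\frac12\langle M\rangle)$. Stopping times take values in $[0,T]$.

\section{Preliminaries: The affine Volterra market}\label{sec:model}

\subsection{The variance process}

Let $\Sigma=\diag(\rho_1,\dots,\rho_d)$ with $\rho_i\in[-1,1]$, and let $W=\Sigma B+(\mathrm{Id}-\Sigma^2)^{1/2}B^\perp$. Thus $W$ is a $d$-dimensional Brownian motion with $d\langle W,B\rangle_t=\Sigma\,dt$. We are given a continuous adapted $\R^d_+$-valued process $V$ with $\sup_{t\le T}\E|V_t|<\infty$ that solves
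\begin{equation}\label{eq:V}
V_t=g_0(t)+\int_0^tK(t-s)\Big(DV_s\,ds+\nu\varsigma(s)\sqrt{\diag(V_s)}\,dW_s\Big),
\end{equation}
where $g_0(t)=\varphi(t)V_0+\int_0^tK(t-s)\mu(s)\,ds$. Here $K=\diag(K_i)$ with $K_i\in L^2([0,T])$, $\nu=\diag(\nu_i)$ and $D\in\R^{d\times d}$. The functions $\varsigma=\diag(\varsigma^i)$, $\varphi=\diag(\varphi^i)$ and $\mu=(\mu^i)$ are deterministic, Borel and bounded. The initial value $V_0$ may be random. We write $\E_0=\E[\,\cdot\mid V_0]$, and apply it to variables $\xi$ that have constant sign or satisfy $\E_0|\xi|<\infty$ a.s.

The model of \citet{Gna} is a special case. There the kernels are completely monotone, $\varsigma$ is a particular function called the stabilizer, $D$ is diagonal, and
\begin{equation}\label{eq:fake}
\E V_0=v_\infty\in(0,\infty)^d,\qquad
\varphi^i(t)=1-\int_0^tK_i(t-s)\Big(\frac{\mu^i(s)}{v^i_\infty}+D_{ii}\Big)ds .
\end{equation}
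We use this additional structure only in the last assertion of Theorem~\ref{thm:log}.

\subsection{The market}

The short rate $r$ is deterministic and integrable on $[0,T]$. For some $\theta\in\R^d$, the stock prices follow
\[
dS^i_t=S^i_t\big(r(t)+\theta_iV^i_t\big)dt+S^i_t\sqrt{V^i_t}\,dB^i_t,\qquad i=1,\dots,d.
\]
The market price of risk is $\lambda_t=\sqrt{\diag(V_t)}\,\theta$, and we set $\tB_t=B_t+\int_0^t\lambda_s\,ds$.

\section{Merton's portfolio problem}\label{sec:merton}

$\rhd$ \emph{Problem formulation.} A \emph{strategy} is a progressively measurable $\R^d$-valued process $\alpha$ with $\int_0^T|\alpha_t|^2dt<\infty$ a.s. Its wealth process $X^\alpha$ starts from $x_0$ and is specified below for each utility $U$, as is the class $\cA$ of admissible strategies. The problem is to find
\[
\cV(x_0,V_0)=\esssup_{\alpha\in\cA}\E_0\big[U(X^\alpha_T)\big]
\]
and a strategy that attains it. We measure wealth in units of time-$T$ money by setting
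\[
R(t)=e^{\int_t^Tr(s)ds},\qquad \hX^\alpha_t=R(t)X^\alpha_t,\qquad x=R(0)x_0 .
\]
Note that $\hX^\alpha_0=x$ and $\hX^\alpha_T=X^\alpha_T$.

The Riccati--Volterra equations for the two main problems differ only through the constant
\[
\kappa=\frac{\gamma}{1-\gamma}\quad\text{for }U(y)=\frac{y^\gamma}{\gamma},\ 0<\gamma<1,
\qquad\quad
\kappa=-1\quad\text{for }U(y)=-\frac{e^{-\gamma y}}{\gamma},\ \gamma>0 .
\]
For $i=1,\dots,d$, they read
\begin{align}
\psi^i(t)&=\int_0^tK_i(t-s)\Big(\frac\kappa2\theta_i^2+F_i\big(T-s,\psi(s)\big)\Big)ds,\label{eq:ric}\\
F_i(s,\psi)&=\kappa\theta_i\rho_i\nu_i\varsigma^i(s)\psi^i+(D^\top\psi)_i+\frac{\nu_i^2}{2}(1+\kappa\rho_i^2)\big(\varsigma^i(s)\psi^i\big)^2.\label{eq:F}
\end{align}
Given a solution $\psi$, we define
\[
\Lambda^i_t=\nu_i\varsigma^i(t)\psi^i(T-t)\sqrt{V^i_t},\qquad h_t=\lambda_t+\Sigma\Lambda_t,\qquad I=\int_0^T\big(|\lambda_t|^2+|\Lambda_t|^2\big)dt,
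\]
and the following function of $V_0$:
\begin{equation}\label{eq:m}
m=\sum_{i=1}^d\int_0^T\Big(\frac\kappa2\theta_i^2+F_i\big(s,\psi(T-s)\big)\Big)g^i_0(s)\,ds .
\end{equation}

\begin{assumption}\label{ass}
{\rm(i)} Equation \eqref{eq:ric} has a solution $\psi\in C([0,T],\R^d)$.

\noindent{\rm(ii)} For some $p>\max(1,1+\kappa)$, we have $\E\big[e^{12p^2I}\big]<\infty$.
\end{assumption}

\noindent{\bf Remark on Assumption~\ref{ass}.} This follows from Assumption 3.1 of \citet{Gna}. That assumption contains (i) and requires, for a sufficiently large $p>1$ and some $a>0$,
\[
\max_i\sup_{t\le T}\big(\theta_i^2+\nu_i^2\varsigma^i(t)^2\psi^i(T-t)^2\big)\le\frac a{a(p)},\qquad \E\Big[e^{a\int_0^T\sum_iV^i_t\,dt}\Big]<\infty,
\]
with a constant $a(p)\ge2(8p^2-2p)\ge12p^2$. Hence $12p^2I\le a\int_0^T\sum_iV^i_t\,dt$. Our threshold for $p$ is no higher than the original one: for power utility, the proof in \citet{Gna} uses $p=q/(1-\gamma)=q(1+\kappa)$ to obtain a moment of order $q>1$.

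\subsection{Optimal strategy for power utility}

Here $x_0>0$, and $\alpha=\sqrt{\diag(V)}\,\pi$, where $\pi$ is the vector of proportions of wealth held in the stocks. The wealth equation is
\begin{equation}\label{eq:Xpow}
dX^\alpha_t=X^\alpha_t\big(r(t)\,dt+\alpha_t^\top d\tB_t\big),\qquad\text{that is,}\qquad \hX^\alpha=x\,\cE\Big(\int_0^\cdot\alpha_t^\top d\tB_t\Big).
\end{equation}
A strategy belongs to $\cA$ if $\E\exp\big(\int_0^T|\alpha_t|^2dt\big)<\infty$ and $\E\sup_{t\le T}(X^\alpha_t)^q<\infty$ for some $q>1$.

\begin{Theorem}\label{thm:pow}
Let $0<\gamma<1$, and let Assumption~\ref{ass} hold with $\kappa=\gamma/(1-\gamma)$. Then
\[
\alpha^*_t=\frac{\lambda_t+\Sigma\Lambda_t}{1-\gamma}
=\Big(\frac{\theta_i+\rho_i\nu_i\varsigma^i(t)\psi^i(T-t)}{1-\gamma}\sqrt{V^i_t}\Big)_{1\le i\le d}
\]
belongs to $\cA$ and satisfies $\E\sup_{t\le T}(X^{\alpha^*}_t)^{(1-\gamma)p}<\infty$. It is optimal among all strategies, in particular in $\cA$, and
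\[
\cV(x_0,V_0)=\frac{x_0^\gamma}{\gamma}\exp\Big(\gamma\int_0^Tr(s)\,ds+m\Big).
\]
\end{Theorem}

\subsection{Optimal strategy for exponential utility}

Here $x_0\in\R$, and $\alpha=\sqrt{\diag(V)}\,\pi$, where $\pi$ is now the vector of amounts held in the stocks. The wealth equation is
\begin{equation}\label{eq:Xexp}
dX^\alpha_t=r(t)X^\alpha_t\,dt+\alpha_t^\top d\tB_t,\qquad\text{that is,}\qquad \hX^\alpha=x+\int_0^\cdot R(t)\alpha_t^\top d\tB_t .
\end{equation}
Let $\cA_{\rm ui}$ be the class of strategies for which the variables $e^{-\gamma\hX^\alpha_\tau}$, $\tau$ a stopping time, are uniformly integrable. A strategy belongs to $\cA$ if $\E\int_0^T|\alpha_t|^2dt<\infty$ and these variables are bounded in $L^q$ for some $q>1$. Thus $\cA\subset\cA_{\rm ui}$.

\begin{Theorem}\label{thm:exp}
Let $\gamma>0$, and let Assumption~\ref{ass} hold with $\kappa=-1$. Then
\[
\alpha^*_t=\frac{\lambda_t+\Sigma\Lambda_t}{\gamma R(t)}
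=\Big(\frac1\gamma e^{-\int_t^Tr(s)ds}\big(\theta_i+\rho_i\nu_i\varsigma^i(t)\psi^i(T-t)\big)\sqrt{V^i_t}\Big)_{1\le i\le d}
\]
belongs to $\cA$ and satisfies $\E\sup_{t\le T}e^{-p\gamma\hX^{\alpha^*}_t}<\infty$. It is optimal in $\cA_{\rm ui}$, in particular in $\cA$, and
\[
\cV(x_0,V_0)=-\frac1\gamma\exp\Big(-\gamma e^{\int_0^Tr(s)ds}x_0+m\Big).
\]
\end{Theorem}

\subsection{Optimal strategy for logarithmic utility}

For completeness we include the logarithmic case \citep[Theorem 3.13]{Gna}. It is standard and does not need Assumption~\ref{ass}.

\begin{Theorem}\label{thm:log}
Let $x_0>0$ and let wealth follow \eqref{eq:Xpow}. Among strategies with $\E\int_0^T|\alpha_t|^2dt<\infty$, the quantity $\E\log X^\alpha_T$ is maximized by $\alpha^*=\lambda$. If $D$ is diagonal and \eqref{eq:fake} holds, the maximum is
\[
\log x_0+\int_0^Tr(s)\,ds+\frac T2\sum_{i=1}^d\theta_i^2v^i_\infty .
\]
\end{Theorem}

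\section{Proofs of the main results}\label{sec:proofs}

$\rhd$ \emph{Preliminaries.} We use the stochastic Fubini theorem in its square-integrable form \citep[Theorem IV.65]{Protter}. If $H(s,t,\omega)$ is measurable for the product of the Borel $\sigma$-field in $s$ and the predictable $\sigma$-field in $(t,\omega)$, and $\E\int_0^T\!\int_0^TH(s,t)^2\,dt\,ds<\infty$, then its integrals with respect to $ds$ and $dW^i_t$ commute.

\begin{Lemma}\label{lem:fub}
Let $f:[0,T]\to\R^d$ be bounded and Borel, and let $\chi(t)=\int_t^TK(s-t)f(s)\,ds$. Then, a.s.,
\[
\int_0^T\big(f(t)-D^\top\chi(t)\big)^\top V_t\,dt=\int_0^Tf(t)^\top g_0(t)\,dt+\int_0^T\chi(t)^\top\nu\varsigma(t)\sqrt{\diag(V_t)}\,dW_t .
\]
\end{Lemma}

\noindent\emph{Proof.} Multiply \eqref{eq:V} at time $s$ by $f(s)^\top$, integrate over $s\in[0,T]$, and exchange the order of integration. The exchange is allowed because $f$ and $\varsigma$ are bounded and
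\[
\E\int_0^T\!\!\int_0^sK_i(s-t)^2V^i_t\,dt\,ds\le\|K_i\|_{L^2}^2\int_0^T\E V^i_t\,dt<\infty .
\]
The drift contributes $\int_0^T\chi(t)^\top DV_t\,dt$, which we move to the left-hand side.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorems~\ref{thm:pow} and~\ref{thm:exp}.} Write $X^*=X^{\alpha^*}$, and set
\[
G=\int_0^\cdot h_t^\top d\tB_t,\qquad L^c=\int_0^\cdot\Lambda_t^\top dW_t+c\int_0^\cdot h_t^\top dB_t\quad(c\in\R),\qquad L=L^{-1}.
\]
The superscript in $L^c$ is an index. Since $1+\kappa=1/(1-\gamma)$ in the power case, \eqref{eq:Xpow} and \eqref{eq:Xexp} give
\begin{equation}\label{eq:Xstar}
\hX^*=x\,\cE\big((1+\kappa)G\big)\quad\text{(power)},\qquad\quad \hX^*=x+G/\gamma\quad\text{(exponential)}.
\end{equation}

\medskip\noindent
{\sc Step 1} (\emph{Marginal utility of the candidate}). Apply Lemma~\ref{lem:fub} with $f_i(s)=\frac\kappa2\theta_i^2+F_i(s,\psi(T-s))$. Equation \eqref{eq:ric} says exactly that $\chi(t)=\psi(T-t)$. By \eqref{eq:F},
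\[
f_i(t)-(D^\top\chi(t))_i=\frac\kappa2\big(\theta_i+\rho_i\nu_i\varsigma^i(t)\chi^i(t)\big)^2+\frac12\big(\nu_i\varsigma^i(t)\chi^i(t)\big)^2 .
\]
The lemma therefore reads
\begin{equation}\label{eq:key}
\frac\kappa2\int_0^T|h_t|^2dt=m+\int_0^T\Lambda_t^\top dW_t-\frac12\int_0^T|\Lambda_t|^2dt .
\end{equation}
From $\Sigma\Lambda=h-\lambda$ we get
\begin{equation}\label{eq:brackets}
d\langle L,B\rangle_t=-\lambda_t\,dt,\qquad d\langle L\rangle_t=\big(|\Lambda_t|^2+2h_t^\top\lambda_t-|h_t|^2\big)dt .
\end{equation}
The second formula and \eqref{eq:key} yield
\[
m+\log\cE(L)_T=-G_T+\frac{1+\kappa}2\int_0^T|h_t|^2dt .
\]
By \eqref{eq:Xstar}, the right-hand side equals $\log\big(U'(X^*_T)/U'(x)\big)$ for both utilities. Hence
\begin{equation}\label{eq:foc}
\boxed{\;U'(X^*_T)=U'(x)\,e^m\,\cE(L)_T\;}
\end{equation}

\medskip\noindent
{\sc Step 2} (\emph{Moment bounds and admissibility}). We have $\int_0^T|h_t|^2dt\le2I$ and $2\int_0^T|h_t^\top\lambda_t|\,dt\le3I$. For $c=\pm p$, let $Z=\cE\big(4c\int_0^\cdot h_t^\top dB_t\big)$. The inequality $ab\le a^2+b^2$ gives
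\[
e^{cG_t}=Z_t^{1/4}\exp\Big(\int_0^t\big(2p^2|h_s|^2+c\,h_s^\top\lambda_s\big)ds\Big)\le Z_t^{1/2}+e^{11p^2I}.
\]
Since $Z$ is a nonnegative supermartingale with $Z_0=1$, we have $\P(\sup_tZ_t\ge y)\le1/y$, and so $\E\sup_tZ_t^{1/2}\le2$. Assumption~\ref{ass}(ii) now gives
\begin{equation}\label{eq:mom}
\E\sup_{t\le T}e^{p|G_t|}<\infty .
\end{equation}
Both moment bounds follow from \eqref{eq:mom}, because $(\hX^*/x)^{1-\gamma}\le e^G$ in the power case and $e^{-\gamma(\hX^*-x)}=e^{-G}$ in the exponential case. In the power case we also have $(1-\gamma)p>1$ and $\int_0^T|\alpha^*_t|^2dt\le2p^2I$. In the exponential case, $\int_0^T|\alpha^*_t|^2dt$ is at most a constant times $I$. Thus $\alpha^*\in\cA$.

\medskip\noindent
{\sc Step 3} (\emph{The martingale measure}). For $|c|\le p$,
\[
\tfrac12\langle L^c\rangle_T\le\int_0^T\big(|\Lambda_t|^2+c^2|h_t|^2\big)dt\le3p^2I,
\]
so $\cE(L^c)$ is a martingale by Novikov's criterion. Define $\Q$ by $d\Q=\cE(L)_T\,d\P$. It agrees with $\P$ on $\cF_0$. By \eqref{eq:brackets} and Girsanov's theorem, $\tB$ is a $\Q$-Brownian motion, so every $\hX^\alpha$ is a continuous $\Q$-local martingale. We claim that
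\begin{equation}\label{eq:budget}
\E^\Q_0X^*_T=x .
\end{equation}
In the power case, the product rule and \eqref{eq:brackets} give $\cE(L)\hX^*=x\,\cE(L^\kappa)$, which is a $\P$-martingale since $0<\kappa<p$. In the exponential case, \eqref{eq:foc}, \eqref{eq:mom} and $p>1$ give
\[
\E^\Q_0\sup_t|G_t|=e^{-m}\,\E_0\Big[e^{-G_T}\sup_t|G_t|\Big]<\infty\quad\text{a.s.}
\]
Localization and dominated convergence then yield $\E^\Q_0G_T=0$. This proves \eqref{eq:budget}.

\medskip\noindent
{\sc Step 4} (\emph{Value and optimality}). We have $U(y)=yU'(y)/\gamma$ in the power case and $U(y)=-U'(y)/\gamma$ in the exponential case. In both cases, \eqref{eq:foc} and \eqref{eq:budget} give
\[
\E_0\big[U(X^*_T)\big]=U(x)\,e^m,
\]
which is the stated value. Now take any strategy $\alpha$, and let $\tau_n=\inf\{t:|\hX^\alpha_t-x|\ge n\}\wedge T$. Stopped at $\tau_n$, the process $\hX^\alpha$ is a bounded $\Q$-martingale, so $\E^\Q_0\hX^\alpha_{\tau_n}=x$. By concavity and \eqref{eq:foc},
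\[
U(\hX^\alpha_{\tau_n})\le U(X^*_T)+U'(x)\,e^m\,\cE(L)_T\big(\hX^\alpha_{\tau_n}-X^*_T\big).
\]
By \eqref{eq:budget}, the last term has zero $\E_0$-expectation. Hence $\E_0[U(\hX^\alpha_{\tau_n})]\le U(x)e^m$.

Almost surely, $\tau_n=T$ for all large $n$. In the power case $U\ge0$, and Fatou's lemma applies. In the exponential case with $\alpha\in\cA_{\rm ui}$, we have $U(\hX^\alpha_{\tau_n})\to U(X^\alpha_T)$ in $L^1$. Either way, $\E_0[U(X^\alpha_T)]\le U(x)e^m$.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm:log}.} The process $\lambda$ is square integrable. For square-integrable $\alpha$, \eqref{eq:Xpow} gives
\[
\E\log X^\alpha_T=\log x+\frac12\,\E\int_0^T|\lambda_t|^2dt-\frac12\,\E\int_0^T|\alpha_t-\lambda_t|^2dt,
\]
so $\lambda$ is optimal. Under \eqref{eq:fake}, taking expectations in \eqref{eq:V} shows that the bounded function $u(t)=\E V_t-v_\infty$ solves $u(t)=\int_0^tK(t-s)Du(s)\,ds$. For large $\eta$, the right-hand side is a linear contraction for the norm $\sup_te^{-\eta t}|u(t)|$, so $u=0$. Therefore $\E|\lambda_t|^2=\sum_i\theta_i^2v^i_\infty$.\hfill$\Box$

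\begin{thebibliography}{99}

\bibitem[Abi Jaber et al.(2026)]{AGHH}
E.~Abi Jaber, F.~Gutekunst, M.~Herdegen and D.~Hobson. Optimal investment and consumption in financial markets with integrated variance clocks. arXiv:2609.26349, 2026.

\bibitem[Abi Jaber et al.(2019)]{ALP}
E.~Abi Jaber, M.~Larsson and S.~Pulido. Affine Volterra processes. \emph{Ann. Appl. Probab.}, 29:3155--3200, 2019.

\bibitem[Abi Jaber et al.(2021)]{AMP}
E.~Abi Jaber, E.~Miller and H.~Pham. Markowitz portfolio selection for multivariate affine and quadratic Volterra models. \emph{SIAM J. Financial Math.}, 12:369--409, 2021.

\bibitem[Aichinger and Desmettre(2021)]{AD}
F.~Aichinger and S.~Desmettre. Utility maximization in multivariate Volterra models. arXiv:2111.02191, 2021.

\bibitem[Dro and Gnabeyeu(2026)]{DG}
S.~B.~Dro and E.~Gnabeyeu. Optimal Merton's problem under multivariate affine Volterra models with jumps. arXiv:2605.00688, 2026.

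\bibitem[El Euch and Rosenbaum(2019)]{ER}
O.~El Euch and M.~Rosenbaum. The characteristic function of rough Heston models. \emph{Math. Finance}, 29:3--38, 2019.

\bibitem[Gatheral et al.(2018)]{GJR}
J.~Gatheral, T.~Jaisson and M.~Rosenbaum. Volatility is rough. \emph{Quant. Finance}, 18:933--949, 2018.

\bibitem[Gnabeyeu(2026)]{Gna}
E.~Gnabeyeu. On utility maximization under multivariate fake stationary affine Volterra models. arXiv:2603.11046, 2026.

\bibitem[Gnabeyeu et al.(2025)]{GPR}
E.~Gnabeyeu, G.~Pag\`es and M.~Rosenbaum. On inhomogeneous affine Volterra processes: stationarity and applications to the Volterra Heston model. arXiv:2512.09590, 2025.

\bibitem[Guyon et al.(2026)]{GJJ}
J.~Guyon, T.~Jeannin and B.~Jourdain. The martingale property in Volterra volatility models. arXiv:2610.32684, 2026.

\bibitem[Han and Wong(2021)]{HW}
B.~Han and H.~Y.~Wong. Merton's portfolio problem under Volterra Heston model. \emph{Finance Res. Lett.}, 39, 2021. arXiv:1905.05371.

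\bibitem[Hobson(2004)]{Hobson}
D.~Hobson. Stochastic volatility models, correlation, and the $q$-optimal measure. \emph{Math. Finance}, 14:537--556, 2004.

\bibitem[Hu et al.(2005)]{HIM}
Y.~Hu, P.~Imkeller and M.~M\"uller. Utility maximization in incomplete markets. \emph{Ann. Appl. Probab.}, 15:1691--1712, 2005.

\bibitem[Kallsen and Muhle-Karbe(2010)]{KMK}
J.~Kallsen and J.~Muhle-Karbe. Utility maximization in affine stochastic volatility models. \emph{Int. J. Theor. Appl. Finance}, 13:459--477, 2010.

\bibitem[Karatzas et al.(1991)]{KLSX}
I.~Karatzas, J.~P.~Lehoczky, S.~E.~Shreve and G.-L.~Xu. Martingale and duality methods for utility maximization in an incomplete market. \emph{SIAM J. Control Optim.}, 29:702--730, 1991.

\bibitem[Kraft(2005)]{Kraft}
H.~Kraft. Optimal portfolios and Heston's stochastic volatility model: an explicit solution for power utility. \emph{Quant. Finance}, 5:303--313, 2005.

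\bibitem[Neuman(2026)]{Neuman}
E.~Neuman. Pathwise nonuniqueness in the rough Heston model. arXiv:2612.02277, 2026.

\bibitem[Protter(2005)]{Protter}
P.~E.~Protter. \emph{Stochastic Integration and Differential Equations}. Springer, second edition, 2005.

\end{thebibliography}

\appendix
\section{Supplementary material: Dropping the exponential moment}\label{app}

The proof above is complete as it stands. We show here that its optimality argument does not depend on Assumption~\ref{ass}(ii).

\begin{Proposition}\label{prop:free}
Under Assumption~\ref{ass}{\rm(i)} alone,
\[
\E_0\big[U(X^\alpha_T)\big]\le\E_0\big[U(X^{\alpha^*}_T)\big]=U(x)e^m
\]
for every strategy $\alpha$ in the power case, and for every $\alpha\in\cA_{\rm ui}$ in the exponential case.
\end{Proposition}

\noindent
We do not claim here that $\alpha^*$ belongs to $\cA$ or to $\cA_{\rm ui}$.

The next lemma replaces Novikov's criterion. Results of this type, and the stopped change of measure used in the proof, are due to \citet[Lemma 7.3]{ALP} and \citet[Appendix C]{AMP}; see also \citet{GJJ}. We replace the usual Gr\"onwall estimate by a second use of Lemma~\ref{lem:fub}. Put $v_t=\sum_iV^i_t$.

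\begin{Lemma}\label{lem:mart}
Let $M$ be a continuous local martingale with $M_0=0$ and $d\langle M\rangle_t\le Cv_t\,dt$ for some constant $C$. Then $\cE(M)$ is a martingale on $[0,T]$, and $\E\big[\cE(M)_T\int_0^Tv_t\,dt\big]<\infty$.
\end{Lemma}

\noindent\emph{Proof.} Take $f(t)=e^{-\eta t}(1,\dots,1)^\top$ in Lemma~\ref{lem:fub}. Then $|\chi^i(t)|\le\varepsilon e^{-\eta t}$, where $\varepsilon=\max_i\int_0^Te^{-\eta s}|K_i(s)|\,ds$ tends to $0$ as $\eta\to\infty$. Set
\[
A=\int_0^\cdot(f-D^\top\chi)^\top V\,dt,\qquad N=\int_0^\cdot\chi^\top\nu\varsigma\sqrt{\diag(V)}\,dW,\qquad b=\int_0^Tf^\top g_0\,dt,
\]
so that $A_T=b+N_T$. Fix $\eta$ so large that $dA_t\ge\frac12e^{-\eta t}v_t\,dt$ and, by the Kunita--Watanabe inequality, $d\langle N,M\rangle_t\le\frac12dA_t$. The process $N$ is a square-integrable martingale, $b$ is integrable and $\cF_0$-measurable, and $A$ is nondecreasing. Hence, for every stopping time $\sigma$,
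\[
A_\sigma\le\E[A_T\mid\cF_\sigma]=b+N_\sigma .
\]

Let $\sigma_n=\inf\{t:\int_0^tv_s\,ds\ge n\}\wedge T$. Up to $\sigma_n$, the processes $A$, $\langle M\rangle$ and $\langle N\rangle$ are bounded. So $d\Q_n=\cE(M)_{\sigma_n}d\P$ defines a probability measure, and Girsanov's theorem gives
\[
\E^{\Q_n}A_{\sigma_n}\le\E b+\E^{\Q_n}\langle N,M\rangle_{\sigma_n}\le\E b+\tfrac12\E^{\Q_n}A_{\sigma_n}.
\]
It follows that $\E^{\Q_n}\int_0^{\sigma_n}v_t\,dt\le C':=4e^{\eta T}\E b$. By Markov's inequality,
\[
\E\,\cE(M)_T\ge\Q_n(\sigma_n=T)\ge1-C'/n .
\]
Letting $n\to\infty$ shows that $\cE(M)$ is a martingale. Fatou's lemma gives $\E\big[\cE(M)_T\int_0^Tv_t\,dt\big]\le C'$.\hfill$\Box$

\medskip\noindent
{\bf Proof of Proposition~\ref{prop:free}.} Steps 1 and 4 use Assumption~\ref{ass}(ii) only through the conclusions of Step 3. Since $\varsigma$ and $\psi$ are bounded, Lemma~\ref{lem:mart} applies to every $L^c$. This defines $\Q$ and gives \eqref{eq:budget} in the power case, as before. In the exponential case the lemma also gives $\E^\Q\langle G\rangle_T<\infty$, so $G$ is a $\Q$-martingale and \eqref{eq:budget} holds again.\hfill$\Box$

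\end{document}
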